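\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{architecture}{Architecture}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\x}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\w}{\mathbf w}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dR}{d_{\mathcal R}}
\DeclareMathOperator{\tr}{tr}

\title{From Finite-Dimensional Limits to Simultaneous Bands:\\
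Uniform Gaussian Approximation of Shallow Bayesian Neural Networks at Nearly the Rate $1/H$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow Bayesian neural network (BNN) with $H$ hidden units converges to a Gaussian process (GP) on each fixed finite set of inputs. We show that, for Lipschitz activations, the probabilities of rectangles converge uniformly over all finite subsets of a ball in $\R^I$, whatever their size, and we determine the rate up to logarithms. Under Gaussian priors the error is at most $CI^3(\log H)^7/H$. The bound applies to every simultaneous band on the ball and involves no eigenvalue of the kernel matrix. It extends to a broad class of non-Gaussian priors, with an additional term proportional to the skewness of the output weights. To our knowledge, earlier results give at best $H^{-1/2}$ for this distance. We prove that the exponent $1$ is optimal and that it fails for the step activation. The bound also carries over to mixed kernels and to posterior credible bands. The main tool is a trace bound on the fourth derivative of the Gaussian measure of a parallelotope.
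\end{abstract}

\section{Introduction}

Many questions put to a regression model concern the whole regression function. One may ask whether it stays below a safety limit, how large its maximum is, or whether it lies inside a credible band. When the model is a wide Bayesian neural network, it is convenient to answer such questions with the Gaussian process that arises at infinite width \citep{neal,williams}. This is justified only if the two models give nearly the same probability to events that constrain all inputs at once.

The general convergence theorem of \citet[Theorem 2.1]{source} gives the GP limit of a shallow BNN for priors with finite variances. It is a statement about finite-dimensional distributions: the inputs are fixed first, the width $H$ then tends to infinity, and no rate is given. Rates of order $1/H$ are known for fixed inputs, but they require an invertible kernel matrix, and their constants depend on the inputs. As the inputs fill a domain, the kernel matrix becomes arbitrarily ill-conditioned and these bounds no longer give information.

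This paper makes the convergence theorem uniform in the number and position of the inputs while keeping the rate $1/H$, up to logarithms. First, we bound the largest discrepancy between the network and the GP over all bands, with polynomial dependence on the input dimension. The bound covers tanh, sigmoid, ReLU and Leaky ReLU. Second, we show that the exponent cannot be improved and that some regularity of the activation is needed. Third, we isolate the probabilistic result behind the bound, a second-order central limit theorem on rectangles in which only pairs of coordinates have to be well conditioned. Finally, we apply the bound to mixed activations and to posterior distributions.

Section~\ref{sec:review} discusses earlier work. Section~\ref{sec:limit} states the main theorem and the lower bounds. Section~\ref{sec:rect} presents the central limit theorem, and Section~\ref{sec:appl} the applications. Section~\ref{sec:concl} lists limitations and open questions. Complete proofs are in Appendix~\ref{apx}.

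\subsection{Background and Related Work}\label{sec:review}

On a fixed finite set of inputs the quantitative theory is well developed. For Gaussian weights, \citet{bt} obtained the rate $H^{-1/2}$ in Wasserstein distance. The rate $1/H$ was proved by \citet{fhmnp} at one input, and by \citet{trevisan} and \citet{cp} at several inputs with a nondegenerate limiting covariance. \citet{celliE} gives Edgeworth expansions, and non-Gaussian weights are treated by \citet{br} and \citet{celliG}. The constants in these results depend on the input set.

Convergence in a function space, without a rate, holds under broad conditions \citep{hanin}. Rates on the sphere were first obtained by \citet{ems}. Bounds in the supremum norm are the ones that control bands. For Lipschitz activations, \citet{bgrs} obtain an exponent that tends to zero with the input dimension. \citet{fhmnp} obtain $H^{-1/8}$ for smooth activations, and \citet{wag} obtain $H^{-1/2}$ for polynomial ones.

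The closest results come from the high-dimensional central limit theorem on rectangles \citep{cck}. For a sum of $H$ independent vectors with arbitrary covariance, the rate $H^{-1/2}$ up to logarithms was recently reached by \citet{lm} and \citet{cckk}, and \citet{hc} found the optimal logarithmic factor. These theorems can be applied to a network on a fine grid. They cannot be improved in general, even for symmetric summands \citep[Theorem 4]{cckk}. A rate of order $1/H$ is known when third moments vanish and the summands contain a nondegenerate Gaussian component \citep[Theorem 4.2]{cckoike}. Singular covariances whose correlations stay away from $\pm1$ are studied in \citet{gap}. Neither condition holds for a network on a fine grid, where neighboring outputs are almost perfectly correlated.

Several ideas from that literature enter our proof. We use the normal cone argument of \citet{nazarov}, and we expand derivatives over the faces of a polytope as in \citet{fklz}. From \citet[Section 2]{hc} we take the observation that the Hessian of a log-concave face weight splits into two terms of opposite signs, so that it is controlled by its trace. They apply this to first derivatives, and they also use the size of the normal sector at the intersection of two facets. Our interpolation is related to the randomized replacement schemes of \citet{dz} and \citet{al}, and we use a splitting of Doeblin type as in \citet{bc}. The new ingredients are a fourth-derivative bound, which rests on a cancellation at faces of codimension three, and an interpolation through log-uniform variances that makes this bound usable.

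\section{Uniform infinite-width limit for shallow BNNs}\label{sec:limit}

\subsection{Model}

Throughout, $\X$ is the closed unit ball of $\R^I$. Other bounded domains are covered by rescaling the hidden weights. As in \citet[Theorem 2.1]{source}, we consider one output at a time.

\begin{architecture}[Shallow BNN]\label{arch}
Fix $\sigma_b,\sigma_v>0$ and let
\begin{equation}\label{eq:net}
f_H(\x)=b+\frac{\sigma_v}{\sqrt H}\sum_{j=1}^H v_j\,h_j(a_j+\bu_j^\top\x),\qquad \x\in\X .
\end{equation}
Here $b\sim\N(0,\sigma_b^2)$, and $v_j$, $\w_j=(a_j,\bu_j)$, $h_j$ are copies of $v$, $\w=(a,\bu)$, $h$. All these objects are mutually independent. We assume $\E v=0$, $\E v^2=1$ and $\E|\w|^2<\infty$.
\end{architecture}

In the usual network the activation $h_j=h$ is deterministic. We allow it to be random only in order to cover mixed kernels in Section~\ref{sec:appl}. The coordinates of $\w$ need not be centered or independent. The output bias is not averaged over the units, so it has to be Gaussian for the limit to be Gaussian.

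\subsection{Limiting kernel and band distance}

Write $Z_\x=a+\bu^\top\x$, and let $G$ be the centered GP with kernel
\[
K(\x,\x')=\sigma_b^2+\sigma_v^2\,\E[h(Z_\x)h(Z_{\x'})].
\]
A \emph{rectangle} is a product of intervals, which may be unbounded. For random vectors $Y,Y'$ let $\dR(Y,Y')=\sup_R|\Prob(Y\in R)-\Prob(Y'\in R)|$, the supremum being over rectangles. We study
\begin{equation}\label{eq:Delta}
\Delta_H=\sup_{N\ge1}\ \sup_{\x_1,\dots,\x_N\in\X}
\dR\bigl((f_H(\x_p))_{p\le N},\,(G(\x_p))_{p\le N}\bigr).
\end{equation}

A \emph{band} is a set $B=\{f\in C(\X): \underline f\le f\le \overline f\}$, where $\underline f,\overline f:\X\to[-\infty,\infty]$ are arbitrary functions. Since $C(\X)$ is separable, countably many of the pointwise constraints suffice to define $B$. Hence, for continuous $f_H$ and $G$,
\[
|\Prob(f_H\in B)-\Prob(G\in B)|\le\Delta_H\qquad\text{for every band }B .
\]
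This includes all balls of the supremum norm and the distribution function of $\sup f_H$ over any subset of $\X$.

Rectangles cannot be replaced by Borel sets in \eqref{eq:Delta}. For a deterministic Lipschitz activation and $N>H(I+2)+1$, the vector of network outputs lies in a Lebesgue null set. Its total variation distance from any nondegenerate Gaussian vector is then $1$.

\subsection{Regularity conditions}

The following conditions involve constants $T\ge1$ and $\kappa>0$.
\begin{itemize}
\item[(A1)] The activation $h$ is $T$-Lipschitz and $|h(0)|\le T$.
\item[(A2)] $\E e^{|v|/T}\le2$, and $\E e^{|\theta^\top\w|/T}\le2$ for every unit vector $\theta\in\R^{I+1}$.
\item[(A3)] There is an interval $J$ of length $4\kappa$ on which the law of $v$ dominates $\kappa$ times Lebesgue measure.
\item[(A4)] $\E(h(Z_\x)-h(Z_{\x'}))^2\ge\kappa|\x-\x'|^2$ for all $\x,\x'\in\X$.
\end{itemize}
The conditions on $v$ hold for Gaussian, uniform and Laplace priors, and for spike-and-slab priors with such a slab. Condition (A4) concerns only pairs of inputs, so the kernel matrix may be singular. It holds in the standard models.

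\begin{proposition}[Sufficient conditions for (A4)]\label{prop:A4}
Let $h$ be deterministic and assume (A1) and (A2). Then (A4) holds, with a constant independent of $I$, in each of the following cases.
\begin{itemize}
\item[(a)] $h$ is not constant, and $a\sim\N(0,\sigma_a^2)$ and $\bu\sim\N(0,\sigma_u^2\Id)$ are independent, with $\sigma_a,\sigma_u>0$.
\item[(b)] $\E\bu\bu^\top\succeq\sigma_u^2\Id$ with $\sigma_u>0$, and $h'$ has a positive lower bound almost everywhere on each compact interval. This covers tanh, sigmoid and Leaky ReLU.
\item[(c)] $\E\bu\bu^\top\succeq\sigma_u^2\Id$ with $\sigma_u>0$, the law of $\w$ is symmetric, and $h$ is the ReLU.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{apx:A4}.

\subsection{Uniform convergence theorem}

\begin{theorem}[Uniform convergence of a shallow BNN to a GP]\label{thm:main}
Consider Architecture~\ref{arch}.
\begin{itemize}
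\item[(i)] Under (A1) alone, $G$ has a continuous version and $\Delta_H\to0$ as $H\to\infty$.
\item[(ii)] Under (A1)--(A4), for all $I\ge1$ and $H\ge3$,
\begin{equation}\label{eq:main}
\Delta_H\le C\left(|\E v^3|\,\frac{I^2(\log H)^4}{\sqrt H}+\frac{I^3(\log H)^7}{H}\right),
\end{equation}
where $C$ depends only on $T$, $\kappa$, $\sigma_b$ and $\sigma_v$.
\end{itemize}
\end{theorem}

Part (i) needs only finite variances and is a short consequence of a classical functional central limit theorem. Part (ii) is the main result. Its first term vanishes for every symmetric prior on the output weights.

\paragraph{Proof sketch.}
The Gaussian bias allows us to replace $\X$ by a grid of $H^{O(I)}$ points. We split the hidden units into two halves. By (A3), the second half is, up to a negligible error, conditionally Gaussian. Its conditional covariance may be nearly singular, but by (A1) and (A4) a single unit is small compared with it on every \emph{pair} of inputs. Proposition~\ref{prop:clt} below shows that this suffices to replace the first half by a Gaussian vector, with a second-order error. We then exchange the roles of the halves. Appendix~\ref{apx:main} has the details.

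\subsection{Sharpness of the rate}

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{itemize}
\item[(a)] Assume (A1) and (A2), and fix $\x\in\X$. If the third cumulant of $vh(Z_\x)$ is nonzero, then $\liminf_H\sqrt H\,\Delta_H>0$. If the fourth cumulant is nonzero, then $\liminf_H H\Delta_H>0$.
\item[(b)] Let $I=1$, let $v,a,u$ be independent standard Gaussians, and let $h(z)=\one\{z>0\}$. Then $\liminf_H\sqrt{H\log H}\,\Delta_H>0$.
\end{itemize}
\end{proposition}

Thus both powers of $H$ in \eqref{eq:main} are optimal. Part (b) shows that \eqref{eq:main} does not extend to all square-integrable activations, or even to all bounded ones.

\paragraph{Proof idea.}
Part (a) is visible at a single input. In part (b) the network is a Gaussian random walk in $x$ and its limit is a time-changed Brownian motion. Their expected maxima differ by at least a multiple of $H^{-1/2}$. See Appendix~\ref{apx:lower}.

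\section{Second-order Gaussian approximation on rectangles}\label{sec:rect}

In this section $n\ge4$ and $\Lambda=\log(2n)$. For a positive definite $n\times n$ matrix $\Sigma$, define the \emph{pair norm} of $\xi\in\R^n$ by
\[
[\xi]_\Sigma=\sup\bigl\{\theta^\top\xi:\ \theta^\top\Sigma\theta\le1,\ \theta\text{ has at most two nonzero entries}\bigr\}.
\]
It is the largest Mahalanobis norm of two coordinates of $\xi$, and it can only decrease when $\Sigma$ increases in the positive semidefinite order.

\subsection{Derivatives of Gaussian rectangle probabilities}

For a compact rectangle $R$ with nonempty interior, let $\Psi(z,\Sigma)=\Prob(\N(z,\Sigma)\in R)$. We write $D^k\Psi$ for the $k$th derivative in $z$.

\begin{proposition}[Trace bound]\label{prop:deriv}
For every $R$, $z$ and $\Sigma\succ0$ there is a matrix $Q\succeq0$ with $\tr(Q\Sigma)\le1$ such that, for all $\xi,\zeta\in\R^n$,
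\[
|D^3\Psi(z,\Sigma)[\xi,\zeta,\zeta]|\le C\Lambda^{3/2}[\xi]_\Sigma\,\zeta^\top Q\zeta,
\qquad
|D^4\Psi(z,\Sigma)[\xi,\xi,\zeta,\zeta]|\le C\Lambda^{2}[\xi]_\Sigma^2\,\zeta^\top Q\zeta .
\]
The constant $C$ is absolute.
\end{proposition}

\paragraph{Proof idea.}
After whitening, $R$ becomes a parallelotope. The two derivatives in direction $\xi$ give a sum over faces of codimension at most two, which is why the pair norm appears. Each face of codimension two comes with a weight bounded by its exterior angle. The Hessian of the Gaussian mass of a face is controlled by its trace, and the trace is a sum over the boundary of the face. At each face of codimension three, the three boundary terms cancel down to the exterior solid angle. Nazarov's argument bounds what remains. See Appendix~\ref{apx:deriv}.

\subsection{A central limit theorem under a pair condition}

\begin{proposition}[Second-order bound]\label{prop:clt}
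Let $\xi_1,\dots,\xi_m$ be i.i.d.\ vectors in $\R^n$ and let $S=\E\xi_1\xi_1^\top$. Let $v_1,\dots,v_m$ be copies of a variable $v$ with $\E v=0$, $\E v^2=1$ and $\E e^{|v|/T}\le2$, where $T\ge1$. Let $Y\sim\N(z_0,\Sigma_0)$, and suppose that all these variables are independent. Assume that $\Sigma_0\succeq\varepsilon\Id$ with $0<\varepsilon\le1/2$ and that, almost surely,
\[
|\xi_1|_\infty\le1,\qquad[\xi_1]_{\Sigma_0}\le\beta .
\]
Then, with $\ell=\log(m\Lambda/\varepsilon)$ and a constant $C$ depending only on $T$,
\[
\dR\Bigl(Y+\sum_{i=1}^m v_i\xi_i,\ \N(z_0,\Sigma_0+mS)\Bigr)
\le C\bigl(|\E v^3|\,\beta\Lambda^{3/2}\ell+\beta^2\Lambda^2\ell^2+\varepsilon\bigr).
\]
\end{proposition}

A small $\varepsilon$ costs only a logarithm. In our application $\varepsilon=H^{-4}$ comes from a negligible added noise, and $\beta$ is of order $H^{-1/2}$ up to factors in $I$ and $\log H$.

\paragraph{Proof idea.}
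Proposition~\ref{prop:deriv} controls the sum over $i$ of the fourth derivatives in the directions $\xi_i$. It does so only if all of them are evaluated at the same point and each $\xi_i$ contributes to the covariance there. The Taylor remainders in Lindeberg's method have neither property. We therefore interpolate through a law in which each summand has a Gaussian part of random variance, spread log-uniformly over many scales. The remainders then become expectations under one common measure and can be added. See Appendix~\ref{apx:clt}.

\section{Gaussian priors, mixed kernels and Bayesian prediction}\label{sec:appl}

\subsection{Gaussian priors and mixed activations}

\begin{corollary}\label{cor:gauss}
Let $v\sim\N(0,1)$, and let the hidden weights be Gaussian as in Proposition~\ref{prop:A4}(a). For every deterministic nonconstant Lipschitz activation and all $H\ge3$,
\[
\Delta_H\le C\,\frac{I^3(\log H)^7}{H},
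\qquad\text{and}\qquad \liminf_{H\to\infty}H\Delta_H>0,
\]
with $C$ independent of $I$ and $H$. The upper bound also holds for the mixed network of \citet[Section 3.2]{source},
\[
b+\frac{\sigma_v}{\sqrt H}\sum_{j=1}^H\sum_{k=1}^M\sqrt{\lambda_k}\,g_{jk}\,h^{(k)}(a_j+\bu_j^\top\x),
\]
and the GP with kernel $\sigma_b^2+\sigma_v^2\sum_k\lambda_k\E[h^{(k)}(Z_\x)h^{(k)}(Z_{\x'})]$. Here $\lambda_k>0$, the $g_{jk}$ are independent standard Gaussians, and the $h^{(k)}$ are nonconstant and Lipschitz.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:A4}(a). The fourth cumulant of $vh(Z_\x)$ is $3\operatorname{Var}(h(Z_\x)^2)$. It is positive because $Z_\x$ has full support and $h^2$ is continuous and not constant. Proposition~\ref{prop:lower}(a) gives the lower bound.

For the mixed network, represent $(g_{jk})_{k\le M}$ as $\sqrt M\,v_j\theta_j$. Here $\theta_j$ is uniform on the unit sphere, and $v_j$ is independent of it and symmetric, with $Mv_j^2\sim\chi^2_M$. This is Architecture~\ref{arch} with $h_j=\sum_k\sqrt{M\lambda_k}\,\theta_{jk}h^{(k)}$, and (A1)--(A3) hold. Since $\E\theta_j\theta_j^\top=\Id/M$, the kernel is the stated one, and (A4) is inherited from any one component.
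\end{proof}

\subsection{Posterior credible bands}

Consider a likelihood proportional to $L(f)=\prod_{p=1}^NL_p(f(\x_p))$, where each $L_p:\R\to(0,1]$ has intervals as its superlevel sets. This includes regression with Gaussian, Laplace or Student noise, and binary logit or probit classification. Let $\Pi_H$ and $\Pi$ be the posterior laws under the priors $f_H$ and $G$.

\begin{corollary}\label{cor:post}
Under (A1), every band $B$ satisfies $|\Pi_H(B)-\Pi(B)|\le2\Delta_H/\E L(G)$.
\end{corollary}

\begin{proof}
We have $L(f)=\int_{[0,1]^N}\one\{L_p(f(\x_p))>t_p\text{ for all }p\}\,dt$, an average of indicators of rectangle events. The intersection of such an event with $B$ is a decreasing limit of rectangle events. Hence $|\E(L\one_B)(f_H)-\E(L\one_B)(G)|\le\Delta_H$, and likewise $|\E L(f_H)-\E L(G)|\le\Delta_H$. It follows that $\E L(G)\,|\Pi_H(B)-\Pi(B)|\le\Delta_H+\Pi_H(B)\Delta_H$.
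\end{proof}

For a fixed training set and Gaussian priors, a simultaneous credible band computed from the GP therefore has the same posterior probability under the network, up to $O((\log H)^7/H)$.

\section{Conclusion}\label{sec:concl}

For Lipschitz activations, the joint distribution functions of a shallow BNN converge to those of its GP limit uniformly over all sets of inputs in a ball. Under Gaussian priors the error is $H^{-1+o(1)}$ in every fixed input dimension. Up to logarithms, a band over the whole domain is thus approximated at the same rate as an interval at one input.

The result has limitations. The rate requires exponential moments and a continuous component in the prior of the output weights, and without them we prove only convergence. We do not claim that the powers of $I$ and $\log H$ are optimal. The posterior bound contains the inverse of the marginal likelihood, which typically grows exponentially with the size of the training set.

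It would be of interest to remove (A3), to find the exact exponent for activations between the step function and the ReLU, and to treat more than one hidden layer.

\begin{thebibliography}{99}\small
\bibitem[Ara\'ujo and Gon\c calves(2026)]{source} G.~A. de Ara\'ujo and F.~B. Gon\c calves. From shallow Bayesian neural networks to Gaussian processes: general convergence, identifiability and scalable inference. arXiv:2602.22492, 2026.
\bibitem[Aronow and Lopatto(2026)]{al} P.~M. Aronow and P.~Lopatto. Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067, 2026.
\bibitem[arXiv:2612.39623(2026)]{gap} High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623, 2026.
\bibitem[Balasubramanian et~al.(2024)]{bgrs} K.~Balasubramanian, L.~Goldstein, N.~Ross and A.~Salim. Gaussian random field approximation via Stein's method with applications to wide random neural networks. \emph{Appl. Comput. Harmon. Anal.}, 2024. arXiv:2306.16308.
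\bibitem[Balasubramanian and Ross(2025)]{br} K.~Balasubramanian and N.~Ross. Finite-dimensional Gaussian approximation for deep neural networks: universality in random weights. arXiv:2507.12686, 2025.
\bibitem[Bally and Caramellino(2016)]{bc} V.~Bally and L.~Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2016.
\bibitem[Basteri and Trevisan(2024)]{bt} A.~Basteri and D.~Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. \emph{Mach. Learn.} 113, 2024.
\bibitem[Brascamp and Lieb(1976)]{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[Celli(2026a)]{celliG} L.~Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.
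\bibitem[Celli(2026b)]{celliE} L.~Celli. Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs. arXiv:2605.24072, 2026.
\bibitem[Celli and Peccati(2025)]{cp} L.~Celli and G.~Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335, 2025.
\bibitem[Chernozhukov et~al.(2017)]{cck} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2017.
\bibitem[Chernozhukov et~al.(2023)]{cckoike} V.~Chernozhukov, D.~Chetverikov and Y.~Koike. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33, 2023. Numbering as in arXiv:2012.09513.
\bibitem[Chernozhukov et~al.(2026)]{cckk} V.~Chernozhukov, D.~Chetverikov, K.~Kato and Y.~Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
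\bibitem[Deng and Zhang(2020)]{dz} H.~Deng and C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48, 2020.
\bibitem[Eldan et~al.(2021)]{ems} R.~Eldan, D.~Mikulincer and T.~Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. \emph{COLT}, 2021.
\bibitem[Fang and Koike(2021)]{fk} X.~Fang and Y.~Koike. High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} 31, 2021. Numbering as in arXiv:2001.10917.
\bibitem[Fang et~al.(2023)]{fklz} X.~Fang, Y.~Koike, S.-H. Liu and Y.-K. Zhao. High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365, 2023.
\bibitem[Favaro et~al.(2023)]{fhmnp} S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092, 2023.
\bibitem[Hanin(2023)]{hanin} B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Ann. Appl. Probab.} 33, 2023.
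\bibitem[He and Cheng(2026)]{hc} H.~He and G.~Cheng. The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649, 2026.
\bibitem[Jain and Marcus(1975)]{jm} N.~C. Jain and M.~B. Marcus. Central limit theorems for $C(S)$-valued random variables. \emph{J. Funct. Anal.} 19, 1975.
\bibitem[Lopes and Masini(2026)]{lm} M.~E. Lopes and R.~Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.
\bibitem[Nazarov(2003)]{nazarov} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, Springer, 2003.
\bibitem[Neal(1996)]{neal} R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem[Spitzer(1956)]{spitzer} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 1956.
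\bibitem[Trevisan(2023)]{trevisan} D.~Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737, 2023.
\bibitem[Wiederhold et~al.(2026)]{wag} L.~Wiederhold, N.~Ayday and D.~Ghoshdastidar. Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166, 2026.
\bibitem[Williams(1997)]{williams} C.~K.~I. Williams. Computing with infinite networks. \emph{Adv. Neural Inf. Process. Syst.} 9, 1997.
\end{thebibliography}

\appendix
\section{Technical details and proofs}\label{apx}

The letters $c,C$ denote positive constants that may change from line to line. Every rectangle is an increasing union of compact rectangles, so compact ones suffice in the definition of $\dR$.

\subsection{Proof of Proposition~\ref{prop:deriv}}\label{apx:deriv}

\paragraph{Step 0 (whitening and notation).}
Let $\phi$ be the standard Gaussian density on $\R^n$, and let $\gamma$ denote standard Gaussian measure on $\R^n$ or on a linear subspace. Let $P$ be the parallelotope $\Sigma^{-1/2}(R-z)$ and put $\psi(x)=\int_P\phi(y-x)\,dy$, so that $\Psi(z+\Sigma^{1/2}x,\Sigma)=\psi(x)$. The facet normals of $P$ are multiples of the columns of $\Sigma^{1/2}$. Hence the projection of $\Sigma^{-1/2}\xi$ on the span of any two facet normals has length at most $[\xi]_\Sigma$.

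It therefore suffices to find $Q\succeq0$ with $\tr Q\le1$ such that
\begin{equation}\label{eq:goal}
|D^3\psi(0)[\xi,\zeta,\zeta]|\le C\Lambda^{3/2}\zeta^\top Q\zeta,\qquad
|D^4\psi(0)[\xi,\xi,\zeta,\zeta]|\le C\Lambda^2\zeta^\top Q\zeta
\end{equation}
for all $\zeta$, and all $\xi$ whose projections on these spans have length at most $1$. The matrix in the proposition is then $\Sigma^{-1/2}Q\Sigma^{-1/2}$.

For $k=1,2,3$ let $\F_k$ be the set of faces of $P$ of codimension $k$. It has at most $(2n)^k$ elements. Each $F\in\F_k$ lies in exactly $k$ facets, whose outer normals are linearly independent. Let $N_F$ be their linear span and $C_F$ the cone that they generate. Let $\omega_F$ be the $(k-1)$-dimensional measure of the set of unit vectors in $C_F$. Thus $\omega_F=1$ for a facet, and $\omega_F$ is the angle between the two normals when $k=2$.

All points of $F$ have the same projection $y_F$ on $N_F$, and we put $F'=F-y_F\subset N_F^\perp$. For a facet $F$ let $\nu_F$ be its outer unit normal. If $E\in\F_{k+1}$ lies in $F\in\F_k$, let $e_{E,F}\in N_E\cap N_F^\perp$ be the outer unit normal of $F$ along $E$. Sums over $E\subset F$ or over $F\supset E$ always refer to such pairs. Integrating with respect to surface measure, define
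\[
g_F(x)=\int_F\phi(y-x)\,dy,\qquad g_F=g_F(0),\qquad L_F=1+\log(1/g_F).
\]
Since $g_F=(2\pi)^{-k/2}e^{-|y_F|^2/2}\gamma(F')$, we have
\begin{equation}\label{eq:LF}
L_F\ge1+\tfrac12|y_F|^2+\log(1/\gamma(F')).
\end{equation}

\paragraph{Step 1 (face masses weighted by exterior angles).}
We claim that
\begin{equation}\label{eq:naz}
\sum_{F\in\F_k}\omega_Fg_FL_F^t\le C\Lambda^{k/2+t},\qquad k\in\{1,2,3\},\quad0\le t\le1 .
\end{equation}
The set $\operatorname{relint}F+C_F$ consists of the points whose nearest point in $P$ lies in the relative interior of $F$. These sets are therefore disjoint. Moreover,
\[
\gamma(\operatorname{relint}F+C_F)=g_F\int_{C_F}e^{-\langle y_F,x\rangle-|x|^2/2}\,dx\ge c\,\omega_Fg_FL_F^{-k/2},
\]
as one sees by restricting to $|x|\le L_F^{-1/2}$ and using \eqref{eq:LF}. Hence the faces with $L_F\le10\Lambda$ contribute at most $C\Lambda^{k/2+t}$. Every other face has $g_FL_F^t\le Ce^{-L_F/2}\le C(2n)^{-5}$, and these contribute at most $C$ in total.

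\paragraph{Step 2 (the Hessian of a face mass).}
Let $m_F$ and $\Gamma_F$ be the mean and covariance of the probability measure with density $\phi/g_F$ on $F$. Differentiating under the integral gives
\[
\nabla g_F(0)=g_Fm_F,\qquad\nabla^2g_F(0)=g_F\bigl(m_Fm_F^\top-(\Id-\Gamma_F)\bigr).
\]
A standard Gaussian vector conditioned on a convex set has covariance at most the identity \citep{bl}. Applying this in $N_F^\perp$ shows that $\Id-\Gamma_F$ dominates the orthogonal projection on $N_F$.

The vector $m'=m_F-y_F$ is the Gaussian barycenter of $F'$. By Jensen's inequality,
\[
e^{|m'|^2}\le\frac1{\gamma(F')}\int_{F'}e^{\langle m',y\rangle}\,d\gamma(y)\le\frac{e^{|m'|^2/2}}{\gamma(F')} .
\]
Together with \eqref{eq:LF}, this gives $|m_F|^2=|y_F|^2+|m'|^2\le2L_F$. Define
\[
Q_F=g_F\bigl(m_Fm_F^\top+\Id-\Gamma_F\bigr)\succeq0 .
\]
Then
\begin{equation}\label{eq:QF}
|D^2g_F(0)[\zeta,\zeta]|\le\zeta^\top Q_F\zeta,\qquad
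\tr Q_F=2g_F|m_F|^2-\tr\nabla^2g_F(0).
\end{equation}

\paragraph{Step 3 (summing the traces).}
Let $F\in\F_k$ with $k\in\{1,2\}$. The tangential divergence of $(y-y_F)\phi(y)$ on $F$ equals $(n-k-|y-y_F|^2)\phi(y)$. The divergence theorem gives
\[
-\tr\nabla^2g_F(0)=\int_F(n-|y|^2)\phi(y)\,dy=(k-|y_F|^2)g_F+\sum_{E\subset F}\langle e_{E,F},y_E\rangle g_E .
\]
Consequently,
\begin{equation}\label{eq:trace}
\tr Q_F\le6g_FL_F+\sum_{E\subset F}\langle e_{E,F},y_E\rangle g_E .
\end{equation}

Now fix $E\in\F_{k+1}$. The facets of the simplicial cone $C_E\subset N_E$ are the cones $C_F$ with $F\supset E$, and $e_{E,F}$ is the inner unit normal of $C_E$ along $C_F$. The part of $C_F$ in the unit ball has $k$-dimensional volume $\omega_F/k$. The outer normal integrates to zero over the boundary of $C_E\cap\{|x|\le1\}$. Hence
\begin{equation}\label{eq:cancel}
\sum_{F\supset E}\omega_Fe_{E,F}=k\int_{C_E\cap\{|x|=1\}}x\,dx,
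\qquad\text{so that}\qquad
\Bigl|\sum_{F\supset E}\omega_Fe_{E,F}\Bigr|\le k\,\omega_E .
\end{equation}
Multiply \eqref{eq:trace} by $\omega_F$, sum over $F$, and group the last terms by $E$. By \eqref{eq:cancel}, \eqref{eq:LF} and \eqref{eq:naz},
\begin{equation}\label{eq:sumtrace}
\sum_{F\in\F_k}\omega_F\tr Q_F\le6\sum_{F\in\F_k}\omega_Fg_FL_F+k\sum_{E\in\F_{k+1}}\omega_Eg_E|y_E|\le C\Lambda^{k/2+1}.
\end{equation}

We also need
\begin{equation}\label{eq:sumtrace2}
\sum_{F\in\F_1}(1+|y_F|)\tr Q_F\le C\Lambda^2 .
\end{equation}
For the facets with $|y_F|^2\le16\Lambda$ this follows from \eqref{eq:sumtrace}. For the others, note that $|y_E|\ge|y_F|$ when $E\subset F$. Thus \eqref{eq:trace} and \eqref{eq:LF} give $\tr Q_F\le Cne^{-|y_F|^2/4}$. Each such facet contributes at most $Cne^{-|y_F|^2/8}\le C/n$, and there are at most $2n$ of them.

\paragraph{Step 4 (the derivatives in direction $\xi$).}
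The divergence theorem on $P$ gives
\begin{equation}\label{eq:D1}
D\psi(x)[\xi]=-\sum_{F\in\F_1}\langle\nu_F,\xi\rangle g_F(x).
\end{equation}
To differentiate $g_F$, split $\xi$ into its normal and tangential parts and apply the divergence theorem on $F$ to the latter:
\[
Dg_F(x)[\xi]=\langle\nu_F,\xi\rangle\langle\nu_F,y_F-x\rangle g_F(x)-\sum_{E\subset F}\langle e_{E,F},\xi\rangle g_E(x).
\]
With $B_E=\sum_{F\supset E}\langle\nu_F,\xi\rangle\langle e_{E,F},\xi\rangle$, it follows that
\begin{equation}\label{eq:D2}
D^2\psi(x)[\xi,\xi]=-\sum_{F\in\F_1}\langle\nu_F,\xi\rangle^2\langle\nu_F,y_F-x\rangle g_F(x)+\sum_{E\in\F_2}B_E\,g_E(x).
\end{equation}

Let $F_1,F_2$ be the facets containing $E\in\F_2$. Write $\nu=\nu_{F_1}$, $e=e_{E,F_1}$ and $\omega=\omega_E$. Then $\nu_{F_2}=\nu\cos\omega+e\sin\omega$ and $e_{E,F_2}=\nu\sin\omega-e\cos\omega$. Put $s=\langle\nu,\xi\rangle$ and $t=\langle e,\xi\rangle$, so that $s^2+t^2\le1$. Expanding the definition of $B_E$ gives
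\begin{equation}\label{eq:BE}
B_E=\sin\omega\,\bigl((s^2-t^2)\cos\omega+2st\sin\omega\bigr),\qquad|B_E|\le\sin\omega\le\omega_E .
\end{equation}

\paragraph{Step 5 (the derivatives in direction $\zeta$).}
By \eqref{eq:D1} and \eqref{eq:QF}, we have $|D^3\psi(0)[\xi,\zeta,\zeta]|\le\zeta^\top Q_3\zeta$ with $Q_3=\sum_{F\in\F_1}Q_F$.

For a facet $F$, the second derivative of $\langle\nu_F,y_F-x\rangle g_F(x)$ at $0$ in direction $\zeta$ is
\[
\langle\nu_F,y_F\rangle D^2g_F(0)[\zeta,\zeta]-2g_F\langle\nu_F,\zeta\rangle\langle m_F,\zeta\rangle .
\]
Its absolute value is at most $(1+|y_F|)\zeta^\top Q_F\zeta$, because $Q_F\succeq g_F(m_Fm_F^\top+\nu_F\nu_F^\top)$. By \eqref{eq:D2}, \eqref{eq:BE} and \eqref{eq:QF}, we get $|D^4\psi(0)[\xi,\xi,\zeta,\zeta]|\le\zeta^\top Q_4\zeta$ with
\[
Q_4=\sum_{F\in\F_1}(1+|y_F|)Q_F+\sum_{E\in\F_2}\omega_EQ_E .
\]
Neither $Q_3$ nor $Q_4$ depends on $\xi$ or $\zeta$. By \eqref{eq:sumtrace} and \eqref{eq:sumtrace2}, $\tr Q_3\le C\Lambda^{3/2}$ and $\tr Q_4\le C\Lambda^2$. So $Q=c(\Lambda^{-3/2}Q_3+\Lambda^{-2}Q_4)$ has trace at most $1$ and satisfies \eqref{eq:goal}. \qed

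\subsection{Proof of Proposition~\ref{prop:clt}}\label{apx:clt}

We begin with an interpolation lemma.

\begin{lemma}\label{lem:interp}
Let $\mu,\rho$ be probability measures on a space $\Omega$. Let $U:\Omega^m\to[0,1]$ and $R_1,\dots,R_m:\Omega^m\to[0,\infty)$ be measurable, with $\sum_iR_i\le\eta$ everywhere. Suppose that, for every $i$ and every value of the other coordinates,
\[
\Bigl|\int U(y)\,(\mu-\rho)(dy_i)\Bigr|\le\int R_i(y)\,\rho(dy_i)+\eta' ,
\]
where $\eta'\ge0$. Then, for every $\delta\in(0,1)$,
\[
\Bigl|\int U\,d\mu^{\otimes m}-\int U\,d\rho^{\otimes m}\Bigr|\le\eta\log(1/\delta)+m\delta+m\eta' .
\]
\end{lemma}

\begin{proof}
Let $\mu_\tau=(1-\tau)\mu+\tau\rho$ and $p(\tau)=\int U\,d\mu_\tau^{\otimes m}$. Then
\[
p'(\tau)=\sum_{i=1}^m\int U(y)\,(\rho-\mu)(dy_i)\prod_{j\ne i}\mu_\tau(dy_j),
\]
so $|p'|\le m$. Since $\rho\le\mu_\tau/\tau$, we also have
\[
|p'(\tau)|\le\frac1\tau\int\sum_iR_i\,d\mu_\tau^{\otimes m}+m\eta'\le\frac\eta\tau+m\eta' .
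\]
Integrate the first bound over $[0,\delta]$ and the second over $[\delta,1]$.
\end{proof}

\paragraph{Step 0 (setup).}
Both laws in the proposition have densities, so we may fix a compact rectangle $R$ with nonempty interior. Constants depend only on $T$. We use the heat equation $\partial_s\Psi(z,\Sigma+s\xi\xi^\top)=\frac12D^2\Psi[\xi,\xi]$.

We also need a crude bound. By \citet[Lemma 2.3]{fk}, the absolute values of all fourth-order partial derivatives of $\Psi(\cdot,\varepsilon\Id)$ sum to at most $C\varepsilon^{-2}\log^2n$, at every point and for every rectangle. If $\Sigma\succeq\varepsilon\Id$, then $\Psi(\cdot,\Sigma)$ is an average of translates of $\Psi(\cdot,\varepsilon\Id)$. Hence
\begin{equation}\label{eq:crude}
|D^4\Psi(z,\Sigma)[\xi,\xi,\zeta,\zeta]|\le M:=C\Lambda^2\varepsilon^{-2}
\qquad\text{if }\Sigma\succeq\Sigma_0\text{ and }|\xi|_\infty,|\zeta|_\infty\le1 .
\end{equation}
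Put $\delta=(\varepsilon/(m\Lambda))^3$. Then $\delta\le1/64$, $\log(1/\delta)=3\ell$ and $m\delta(1+M)\le C\varepsilon$.

\paragraph{Step 1 (an intermediate law for the multipliers).}
In Steps 1--3 we condition on $\xi_1,\dots,\xi_m$ and replace the $v_i$ by standard Gaussians. Let $\Omega=\R\times[0,\frac12]$ and
\[
U\bigl((r_i,s_i)_{i\le m}\bigr)=\Psi\Bigl(z_0+\sum_ir_i\xi_i,\ \Sigma\Bigr),\qquad\Sigma=\Sigma_0+\sum_is_i\xi_i\xi_i^\top .
\]
At each point, take $Q$ from Proposition~\ref{prop:deriv}. We have $[\xi_i]_\Sigma\le\beta$ and $\sum_is_i\xi_i^\top Q\xi_i\le\tr(Q\Sigma)\le1$. Therefore, everywhere on $\Omega^m$,
\begin{equation}\label{eq:budget}
\sum_is_i|\partial_{r_i}^3U|\le C\beta\Lambda^{3/2},\qquad\sum_is_i|\partial_{r_i}^4U|\le C\beta^2\Lambda^2 .
\end{equation}

Let $A=\log(1/(2\delta))\in[1,3\ell]$. Let $\lambda$ be the law with an atom of mass $\frac12$ at $s=\frac12$ and with density $1/(2As)$ on $[\delta,\frac12]$. Let $\bar s\le\frac12$ be its mean, and put $p=(1-\bar s)/(2T^2)\in[1/(4T^2),\frac12]$. Let $\pi$ be the law with an atom of mass $1-p$ at $r=0$ and with density $pe^{-|r|/T}/(2T)$ on $\R$. Define
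\[
\rho=\pi\otimes\lambda,\qquad\mu^{(1)}=\text{law of }(v,0),\qquad\mu^{(2)}=\text{law of }(g,0),\quad g\sim\N(0,1).
\]
Under each of these three laws, $r$ and $s$ are independent and
\begin{equation}\label{eq:moments}
\E r=0,\qquad\E r^2+\E s=1,\qquad\Prob(|r|>x)\le2e^{-x/T}\quad(x\ge0).
\end{equation}
The third moment of $r$ is $\E v^3$ under $\mu^{(1)}$ and zero under the other two.

\paragraph{Step 2 (expansion in one summand).}
Fix all coordinates except the $i$th, and write $U_i(r,s)$ for the resulting function. Primes denote derivatives in $r$, so $\partial_sU_i=\frac12U_i''$. Put
\[
\mathcal J=\int\Bigl(|U_i''''(r,\tfrac12)|+\int_0^{1/2}|U_i''''(r,t)|\,dt\Bigr)\pi(dr),
\]
and let $(r,s)$ have any of the three laws. By \eqref{eq:moments}, $\E(|r|-|x|)_+^k\le Ce^{-|x|/T}$ for $k=1,3$, and this is at most a constant times the density of $\pi$ at $x$. Taylor's formula with integral remainder therefore gives
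\begin{align*}
\E U_i(r,\tfrac12)&=U_i(0,\tfrac12)+\tfrac12\E r^2\,U_i''(0,\tfrac12)+\tfrac16\E r^3\,U_i'''(0,\tfrac12)+O(\mathcal J),\\
\E U_i''(r,t)&=U_i''(0,t)+O\Bigl(\int|U_i''''(x,t)|\,\pi(dx)\Bigr),\qquad0\le t\le\tfrac12 .
\end{align*}
By the heat equation and $\pi(\{0\})\ge\frac12$, we also have $U_i''(0,t)=U_i''(0,\frac12)+O(\mathcal J)$. Insert these three relations into the identity
\[
U_i(r,s)=U_i(r,\tfrac12)-\tfrac12\int_s^{1/2}U_i''(r,t)\,dt .
\]
Since $r$ and $s$ are independent and $\E r^2+\E s=1$, we obtain
\begin{equation}\label{eq:expansion}
\E U_i(r,s)=U_i(0,\tfrac12)+\tfrac14U_i''(0,\tfrac12)+\tfrac16\E r^3\,U_i'''(0,\tfrac12)+O(\mathcal J).
\end{equation}
The first two terms are the same for all three laws.

\paragraph{Step 3 (Gaussian multipliers).}
The definition of $\rho$, with \eqref{eq:crude} for $t<\delta$, gives
\[
\mathcal J\le4A\int s\,|U_i''''|\,d\rho+\delta M,\qquad|U_i'''(0,\tfrac12)|\le8\int s\,|U_i'''|\,d\rho .
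\]
By \eqref{eq:expansion}, Lemma~\ref{lem:interp} applies to both $\mu=\mu^{(1)}$ and $\mu=\mu^{(2)}$, with
\[
R_i=Cs_i\bigl(|\E v^3|\,|\partial_{r_i}^3U|+A\,|\partial_{r_i}^4U|\bigr),\qquad\eta'=C\delta M .
\]
By \eqref{eq:budget} we may take $\eta=C(|\E v^3|\beta\Lambda^{3/2}+\beta^2\Lambda^2\ell)$. Hence replacing the $v_i$ by independent standard Gaussians $g_i$ changes the conditional probability of $R$ by at most
\[
C\bigl(|\E v^3|\beta\Lambda^{3/2}\ell+\beta^2\Lambda^2\ell^2+\varepsilon\bigr).
\]
The same bound holds after averaging over the $\xi_i$.

\paragraph{Step 4 (replacing the random covariance).}
For $s\in[0,1]^m$ put
\[
\Sigma(s)=\Sigma_0+\sum_i\bigl(s_i\xi_i\xi_i^\top+(1-s_i)S\bigr),\qquad V(s)=\E\,\Psi(z_0,\Sigma(s)).
\]
Then $V(1,\dots,1)=\Prob(Y+\sum_ig_i\xi_i\in R)$ and $V(0,\dots,0)=\Psi(z_0,\Sigma_0+mS)$. The matrices $\Sigma(s)$ stay in a compact set of positive definite matrices, so we may differentiate under the expectation. With an independent copy $\zeta$ of $\xi_1$, and all derivatives taken at $(z_0,\Sigma(s))$,
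\begin{align*}
\partial_iV&=\tfrac12\E\bigl(D^2\Psi[\xi_i,\xi_i]-D^2\Psi[\zeta,\zeta]\bigr),\\
\partial_i^2V&=\tfrac14\E\bigl(D^4\Psi[\xi_i,\xi_i,\xi_i,\xi_i]-2D^4\Psi[\xi_i,\xi_i,\zeta,\zeta]+D^4\Psi[\zeta,\zeta,\zeta,\zeta]\bigr).
\end{align*}
When $s_i=0$, the matrix $\Sigma(s)$ does not involve $\xi_i$, and so $\partial_iV=0$. By \eqref{eq:crude}, $|\partial_i^2V|\le M$.

Given $\xi_1,\dots,\xi_m$, take $Q$ from Proposition~\ref{prop:deriv} at $(z_0,\Sigma(s))$. The conditional expectation of the bracket in $\partial_i^2V$ has absolute value at most $C\beta^2\Lambda^2(\xi_i^\top Q\xi_i+\tr(QS))$. The matrix $Q$ is the same for all $i$, and
\[
\sum_is_i(1-s_i)\bigl(\xi_i^\top Q\xi_i+\tr(QS)\bigr)\le\tr(Q\Sigma(s))\le1 .
\]
Summing over $i$ and then taking expectations gives
\begin{equation}\label{eq:budget2}
\sum_is_i(1-s_i)|\partial_i^2V(s)|\le C\beta^2\Lambda^2 .
\end{equation}

Let $\rho'$ have density $1/(A't(1-t))$ on $[\delta,1-\delta]$, where $A'=2\log((1-\delta)/\delta)\le6\ell$. Since $\partial_iV$ vanishes at $s_i=0$, the oscillation of $V$ in its $i$th variable is at most
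\[
\int_0^1|\partial_i^2V|\,ds_i\le A'\int s_i(1-s_i)|\partial_i^2V|\,\rho'(ds_i)+2\delta M .
\]
Apply Lemma~\ref{lem:interp} to $V$ and $\rho'$ twice, with $\mu$ the point mass at $0$ and at $1$. By \eqref{eq:budget2},
\[
|V(1,\dots,1)-V(0,\dots,0)|\le C(\beta^2\Lambda^2\ell^2+\varepsilon).
\]
Together with Step 3, this proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\begin{lemma}\label{lem:bias}
If $b\sim\N(0,\sigma_b^2)$ is independent of the pair of random vectors $(Y,Y')$, then
\[
\dR(b\one+Y,\,b\one+Y')\le\E\min\{1,\,|Y-Y'|_\infty/\sigma_b\}.
\]
\end{lemma}

\begin{proof}
The event $b\one+y\in\prod_p[l_p,r_p]$ says that $\max_p(l_p-y_p)\le b\le\min_p(r_p-y_p)$. Both endpoints are $1$-Lipschitz in $y$ for the maximum norm, and the density of $b$ is at most $1/(2\sigma_b)$. Now condition on $(Y,Y')$.
\end{proof}

\paragraph{Part (i).}
The theorem of \citet{jm} gives the central limit theorem in $C(\X)$ for i.i.d.\ centered random functions on a Euclidean ball whose values and Lipschitz constants are square integrable. The summands in \eqref{eq:net} qualify, since their Lipschitz constants are at most $T|v_j||\bu_j|$. So $f_H-b$ converges in law in $C(\X)$ to a continuous centered GP $G_0$ with kernel $K-\sigma_b^2$. By Skorokhod's theorem we may realize this convergence almost surely, and then add an independent $b$. Lemma~\ref{lem:bias} gives
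\[
\Delta_H\le\E\min\{1,\|f_H-b-G_0\|_\infty/\sigma_b\}\to0 .
\]

\paragraph{Part (ii), Step 0 (conventions).}
Constants depend only on $T,\kappa,\sigma_b,\sigma_v$. Since $\Delta_H\le1$, we may assume
\begin{equation}\label{eq:large}
H\ge C_0I^3(\log H)^7
\end{equation}
for a sufficiently large constant $C_0$. We write $G=b+G_0$ as above. By (A1) and (A2),
\begin{equation}\label{eq:four}
\E h(Z_\x)^4\le C,\qquad\E(h(Z_\x)-h(Z_{\x'}))^4\le C|\x-\x'|^4,\qquad\E|\bu|\le C\sqrt I .
\end{equation}

\paragraph{Step 1 (reduction to a grid).}
Choose an $H^{-3}$-net $\X_0\subset\X$ with $4\le n\le(3H^3)^I$ points. Then $\Lambda=\log(2n)\le CI\log H$. Let $\hat\x$ be a point of $\X_0$ nearest to $\x$. By (A1) and \eqref{eq:four},
\[
\E\sup_\x|f_H(\x)-f_H(\hat\x)|\le CH^{-3}\sqrt{HI}\le C/H .
\]
Since $\E(G(\x)-G(\x'))^2\le C|\x-\x'|^2$, Dudley's entropy bound gives
\[
\E\sup_\x|G(\x)-G(\hat\x)|\le C\int_0^{H^{-3}}\sqrt{I\log(3/t)}\,dt\le C/H .
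\]
By Lemma~\ref{lem:bias}, replacing every $\x_p$ in \eqref{eq:Delta} by $\hat\x_p$ costs at most $C/H$. A rectangle event for $(f(\hat\x_p))_{p\le N}$ is a rectangle event for the restriction of $f$ to $\X_0$. Hence $\Delta_H\le\dR(f_H|_{\X_0},G|_{\X_0})+C/H$.

\paragraph{Step 2 (truncation).}
Let $W=10T\sqrt{I+1}\log H$. By (A2) and a union bound over coordinates, $\Prob(|\w|>W)\le2(I+1)H^{-10}\le4H^{-9}$. Define $\xi_j\in\R^{\X_0}$ by
\[
\xi_j(\x)=\frac{\sigma_v}{\sqrt H}\,h_j(a_j+\bu_j^\top\x)\,\one\{|\w_j|\le W\},
\]
and let $S=\E\xi_1\xi_1^\top$. By (A1) and \eqref{eq:large},
\begin{equation}\label{eq:xi}
|\xi_j(\x)|\le\frac{CW}{\sqrt H}\le1,\qquad|\xi_j(\x)-\xi_j(\x')|\le\frac{CW}{\sqrt H}|\x-\x'| .
\end{equation}
By \eqref{eq:four} and the Cauchy--Schwarz inequality, the event $|\w|>W$ contributes at most $CH^{-9/2}$ to $\E h(Z_\x)^2$, and at most $CH^{-9/2}|\x-\x'|^2$ to the left side of (A4). Therefore
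\begin{equation}\label{eq:ximom}
\E\xi_j(\x)^2\le\frac CH,\qquad\E(\xi_j(\x)-\xi_j(\x'))^2\ge\frac cH|\x-\x'|^2 .
\end{equation}

On the grid, $f_H=b\one+\sum_jv_j\xi_j$ outside an event of probability at most $4H^{-8}$. The restriction of $G$ is distributed as a sum of three independent vectors: $b\one$, a $\N(0,HS)$ vector, and a centered Gaussian vector with variances at most $CH^{-9/2}$. Put $\varepsilon=H^{-4}$ and $Y_0=b\one+\N(0,\varepsilon\Id)$. Here and below, added Gaussian vectors are independent of everything else. A centered Gaussian vector in $\R^n$ with variances at most $CH^{-4}$ has expected maximum norm at most $CH^{-2}\sqrt\Lambda\le C/H$. So Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:reduced}
\Delta_H\le\dR\Bigl(Y_0+\sum_{j=1}^Hv_j\xi_j,\ Y_0+\N(0,HS)\Bigr)+\frac CH .
\end{equation}

\paragraph{Step 3 (the pair norm of one unit).}
Call a matrix $\Gamma\succeq0$ \emph{admissible} if
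\[
\Gamma_{\x\x}\le C_1,\qquad\Gamma_{\x\x}+\Gamma_{\x'\x'}-2\Gamma_{\x\x'}\ge c_1|\x-\x'|^2\qquad(\x,\x'\in\X_0),
\]
for constants $c_1,C_1>0$ to be fixed below. We claim that if $\Gamma$ is admissible, $0<\sigma\le1$ and $\Sigma_0=\sigma_b^2\one\one^\top+\varepsilon\Id+\sigma^2\Gamma$, then
\begin{equation}\label{eq:pair}
[\xi_j]_{\Sigma_0}\le\frac{CW}{\sigma\sqrt H}.
\end{equation}
A vector with at most two nonzero entries can be written as $\theta=\alpha e_\x+\alpha'(e_{\x'}-e_\x)$, where the $e_\x$ are coordinate vectors. Suppose that $\theta^\top\Sigma_0\theta\le1$. Since $\theta^\top\one=\alpha$, we have $|\alpha|\le1/\sigma_b$. The triangle inequality for the seminorm defined by $\Gamma$ gives
\[
\sqrt{c_1}\,|\alpha'|\,|\x-\x'|\le(\theta^\top\Gamma\theta)^{1/2}+|\alpha|\sqrt{C_1}\le C/\sigma .
\]
Now \eqref{eq:pair} follows from \eqref{eq:xi}.

\paragraph{Step 4 (a Gaussian component in the output weights).}
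Condition (A3) implies $4\kappa^2\le1$. Put $q=2\kappa^2\le\frac12$ and $\sigma=\kappa/(2\sqrt{\log H})\le1$. Let $\mu$ be the law of $v$. Let $\nu$ be the law of $V+\sigma g$, where $V$ is uniform on the middle half of $J$ and $g$ is an independent standard Gaussian. Then $\nu(J^c)\le\Prob(\sigma|g|\ge\kappa)\le H^{-2}$. The density of $\nu$ is at most $1/(2\kappa)$, so (A3) gives $q\nu|_J\le\mu$. We can thus write
\[
\mu=q\,\nu|_J+(1-q\nu(J))\mu'
\]
for a probability measure $\mu'$. The law $q\nu+(1-q)\mu'$ is within $H^{-2}$ of $\mu$ in total variation. It is the law of
\[
\tilde v_j=\chi_j(V_j+\sigma g_j)+(1-\chi_j)V_j',
\]
where $\chi_j\sim\mathrm{Bernoulli}(q)$, $V_j'\sim\mu'$, $(V_j,g_j)$ is a copy of $(V,g)$, and all variables are independent.

Let $m=\lfloor H/2\rfloor$. Given $(\xi_j,\chi_j,V_j,V_j')_{j>m}$, the vector $Y=Y_0+\sum_{j>m}\tilde v_j\xi_j$ is Gaussian with covariance
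\[
\Sigma_0=\sigma_b^2\one\one^\top+\varepsilon\Id+\sigma^2\Gamma,\qquad\Gamma=\sum_{j>m}\chi_j\xi_j\xi_j^\top .
\]
Consider $\Gamma_{\x\x}$ and, for $\x\ne\x'$, the ratio $(\Gamma_{\x\x}+\Gamma_{\x'\x'}-2\Gamma_{\x\x'})/|\x-\x'|^2$. By \eqref{eq:xi}, each is a sum of independent variables with values in $[0,CW^2/H]$. By \eqref{eq:ximom}, the first has mean at most $C$ and the second has mean at least $c$. For suitable $c_1,C_1$, the multiplicative Chernoff bounds and a union bound give
\[
\Prob(\Gamma\text{ is not admissible})\le n^2e^{-cH/W^2}\le1/H .
\]
The last inequality uses \eqref{eq:large}, $W^2\le CI(\log H)^2$ and $\Lambda\le CI\log H$. By \eqref{eq:ximom}, we can choose $c_1,C_1$ so that the deterministic matrix $mS$ is admissible as well.

\paragraph{Step 5 (replacing the two halves).}
We apply Proposition~\ref{prop:clt} with
\[
\beta=\frac{CW}{\sigma\sqrt H}\le C\sqrt{\frac{I(\log H)^3}{H}},\qquad\Lambda\le CI\log H,\qquad\ell\le C\log H,\qquad\varepsilon=H^{-4}.
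\]
Its bound is then at most $C\mathcal E$, where $\mathcal E\ge1/H$ is the expression in parentheses in \eqref{eq:main}.

First apply it to the units $j\le m$, with $Y$ as in Step 4, conditionally on $(\xi_j,\chi_j,V_j,V_j')_{j>m}$. When $\Gamma$ is admissible, its hypotheses hold by \eqref{eq:xi} and \eqref{eq:pair}. The complementary event has probability at most $1/H$. Changing $(\tilde v_j)_{j>m}$ back to $(v_j)_{j>m}$ costs at most $1/H$ on each side. Thus
\[
\dR\Bigl(Y_0+\sum_{j=1}^Hv_j\xi_j,\ Y_0+\N(0,mS)+\sum_{j>m}v_j\xi_j\Bigr)\le C\mathcal E .
\]
Next apply it to the units $j>m$, with $Y=Y_0+\N(0,mS)$. Here \eqref{eq:pair} is used with $\Gamma=mS$ and with $1$ in place of $\sigma$. This gives
\[
\dR\Bigl(Y_0+\N(0,mS)+\sum_{j>m}v_j\xi_j,\ Y_0+\N(0,HS)\Bigr)\le C\mathcal E .
\]
The triangle inequality and \eqref{eq:reduced} prove \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:A4}}\label{apx:A4}

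Let $\x\ne\x'$ and $e=(\x'-\x)/|\x'-\x|$.

\paragraph{Case (a).}
Choose $z_1<z_2$ with $D=|h(z_2)-h(z_1)|>0$. The integral $\int_{z_1}^{z_2}(h(z+t)-h(z))\,dz$ differs from $t(h(z_2)-h(z_1))$ by at most $Tt^2$. For $|t|\le t_0:=D/(2T)$, the Cauchy--Schwarz inequality therefore gives
\[
\int_{z_1}^{z_2}(h(z+t)-h(z))^2\,dz\ge\frac{D^2t^2}{4(z_2-z_1)} .
\]
The event $t_0/4\le|\bu^\top e|\le t_0/2$ has a probability $p_0>0$ that does not depend on $e$ or $I$. Choose $M$, depending only on $p_0$ and $\sigma_u$, such that $\Prob(|\bu^\top\x|>M)\le p_0/2$ for all $\x\in\X$. With probability at least $p_0/2$ we then have $|\bu^\top\x|\le M$, while $t=\bu^\top(\x'-\x)$ satisfies $t_0|\x-\x'|/4\le|t|\le t_0$. Given such a $\bu$, the density of $Z_\x$ is bounded below on $[z_1,z_2]$, and $Z_{\x'}=Z_\x+t$. The last display gives (A4).

\paragraph{Case (b).}
By (A2) and the Cauchy--Schwarz inequality, there is $M$, depending only on $T$ and $\sigma_u$, such that
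\[
\E\bigl[(\bu^\top e)^2\,\one\{|Z_\x|\le M,\ |Z_{\x'}|\le M\}\bigr]\ge\sigma_u^2/2 .
\]
On this event $|h(Z_\x)-h(Z_{\x'})|\ge c\,|\bu^\top e|\,|\x-\x'|$, which gives (A4).

\paragraph{Case (c).}
The ReLU satisfies $h(z)-h(-z)=z$. By the symmetry of $\w$ and Minkowski's inequality,
\[
\sigma_u|\x-\x'|\le\|Z_\x-Z_{\x'}\|_{L^2}\le2\|h(Z_\x)-h(Z_{\x'})\|_{L^2}.
\]
This gives (A4). \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{apx:lower}

\paragraph{Part (a).}
Let $k\in\{3,4\}$ be the smallest index for which the cumulant $c_k$ of $\sigma_vvh(Z_\x)$ is nonzero. It suffices to show that $\liminf_HH^{k/2-1}\Delta_H>0$. Expanding the logarithm of the characteristic function gives, uniformly for $t$ in compact sets,
\[
H^{k/2-1}\bigl(\E e^{itf_H(\x)}-\E e^{itG(\x)}\bigr)\longrightarrow\frac{c_k(it)^k}{k!}\,e^{-K(\x,\x)t^2/2}.
\]
Take a smooth nonzero function $\chi\ge0$ supported in $[1,2]$, and let $F(y)=\int e^{ity}\chi(t)\,dt$. Then $H^{k/2-1}(\E F(f_H(\x))-\E F(G(\x)))$ has a nonzero limit. Since $F$ is a Schwartz function, integration by parts gives $|\E F(f_H(\x))-\E F(G(\x))|\le\Delta_H\int|F'|$. The claim follows.

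\paragraph{Part (b).}
Let $M(f)$ be the supremum of $f$ over the rational points of $[-1,1]$. The distribution functions of $M(f_H)$ and $M(G)$ differ by at most $\Delta_H$. The thresholds $\tau_j=-a_j/u_j$ are standard Cauchy variables, almost surely distinct and irrational. For rational $x\in[-1,1]$,
\[
f_H(x)-f_H(-1)=\frac{\sigma_v}{\sqrt H}\sum_{j=1}^Hv_j\operatorname{sign}(u_j)\,\one\{-1<\tau_j<x\}.
\]
Given the hidden weights, this runs through a random walk $(S_k)_{0\le k\le N}$ with $\N(0,\sigma_v^2/H)$ steps, where $N\sim\mathrm{Binomial}(H,\frac12)$. The process $G(x)-G(-1)$ is a continuously time-changed Brownian motion with total variance $\sigma_v^2/2$. Since $\E G(-1)=0$, the reflection principle gives $\E M(G)=\sigma_v/\sqrt\pi$.

For fixed $N$, Kac's identity states that $\E\max_{0\le k\le N}S_k=\sum_{k=1}^N\E S_k^+/k$; see \citet{spitzer}. Also $\sum_{k\le N}k^{-1/2}\le2\sqrt N-1$ for $N\ge1$, and $\E\sqrt N\le\sqrt{H/2}$. Since $\E f_H(-1)=0$,
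\[
\E M(f_H)=\frac{\sigma_v}{\sqrt{2\pi H}}\,\E\sum_{k=1}^Nk^{-1/2}\le\frac{\sigma_v}{\sqrt\pi}-\frac{\sigma_v(1-2^{-H})}{\sqrt{2\pi H}} .
\]

Given the hidden weights, $f_H(-1)$ and $S_N$ are centered Gaussians with variances at most $\sigma_b^2+\sigma_v^2$. By L\'evy's maximal inequality, $\Prob(|M(f_H)|>t)\le Ce^{-ct^2}$ uniformly in $H$, and the same holds for $M(G)$. Integrating the difference of the distribution functions gives, for every $t\ge1$,
\[
c/\sqrt H\le\E M(G)-\E M(f_H)\le2t\Delta_H+Ce^{-ct^2}.
\]
Taking $t$ to be a large multiple of $\sqrt{\log H}$ completes the proof. \qed

\end{document}
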